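\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rb}{\bar\rho}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\GES}{\mathtt{GES}(\lambda)}
\newcommand{\BGES}{\mathtt{BGES}(\lambda)}
\newcommand{\Solve}{\mathtt{Solve}}
\newcommand{\go}{\mathtt{go}}
\newcommand{\reset}{\mathtt{reset}}

\title{On the Optimal Linear Convergence Rate of\\ Gradient Expected Sarsa($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the fixed point of off-policy Expected Sarsa($\lambda$) with $p$ linear features can be learned from one trajectory. Yang et al.\ (2020) state that their algorithm $\GES$ converges linearly. We show that it can diverge in mean square, and we give a variant, $\BGES$, with $O(p)$ amortized work per transition. For every $\lambda\in[0,1]$, its mean square error after $T$ transitions is at most a geometrically decaying term plus an $O(1/T)$ noise term, even when the ordinary trace has infinite variance. The noise term is zero if the TD error vanishes at the solution. Let $\sigma$ bound the smallest singular value of the key matrix from below, let $\rb$ bound the importance ratios, and put $r=\log\rb/\log(1/(\gamma\lambda))$. In the heavy-tailed regime $r>2$, with $\lambda<1$ and bounded mixing time, we prove that the best possible contraction factor per transition is $1-\Theta(\sigma^{r})$ and that $\BGES$ attains it. For $r>2$ and $\lambda<1$ the same algorithm also attains the minimax risk, jointly in $T$, $\sigma$, the mixing time and the hitting time, without logarithmic factors.
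\end{abstract}

\section{Introduction}

Expected Sarsa($\lambda$) evaluates a target policy from data collected by another policy. With linear features, its solution $\ts$ satisfies a linear system $A\ts+b=0$. Yang et al.\ (2020) solve this system by a primal-dual gradient method, $\GES$. Their main theorem states that, with constant step-sizes, the mean square error decays by the factor $1-1/(12\kappa^3(M)\kappa^4(A))$ per transition, where $M$ is the second-moment matrix of the features.

Two obstacles stand in the way of such a result. Sampling noise usually keeps the error above order $1/T$. Also, the eligibility trace contains products of importance ratios, and it can have infinite variance. For general $\lambda$, the results we know for this fixed point establish convergence without a rate (Yu 2017; Liu, Chen and Zhang 2025; Mahadevan et al.\ 2026). Known finite-time bounds take $\lambda=0$, assume well-behaved traces, or change the fixed point. This leaves three questions:
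1) can a method with $O(p)$ work per transition converge linearly, down to the noise level, for every $\lambda$?
2) what is the best linear rate?
3) what is the smallest noise level?

\paragraph{Our Main Works}
Example~\ref{ex} shows that $\GES$ can diverge in mean square even when the TD error vanishes at the solution, so the algorithm has to be changed. We make two changes. A heavy trace is stored at a state-action pair, the \emph{bookmark}, and resumed when the trajectory returns there. The primal-dual steps are then nested over a sequence of regularization levels. Neither change moves the fixed point.

Our main result, Theorem~\ref{thm:main}, applies to the resulting algorithm $\BGES$ for every $\lambda$. When $r>2$ it reads
\[
\E\|\hat\theta_T-\ts\|^2\lesssim e^{-T/(100N)}\|\theta_0-\ts\|^2
+\Delta^2\,\frac{\tau+\min\{H,T\}^{1-2/r}}{\sigma^2T},
\quad
N\asymp\frac{\tau}{\sigma^2}+\min\Big\{\frac1{\sigma^{r}},\frac{H^{1-2/r}}{\sigma^2}\Big\}.
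\]
Here $\tau$ and $H$ are the mixing and hitting times of the behavior chain, and $\Delta$ bounds the TD error at $\ts$.

Finally, we prove matching lower bounds for $r>2$ and $\lambda<1$. Theorem~\ref{thm:rate} shows that no estimator contracts faster than $1-O(\sigma^r)$ per transition, even if $\Delta=0$. Theorem~\ref{thm:minimax} shows that $\BGES$ attains the minimax risk. Proposition~\ref{prop:blind} shows that methods which use only features, policies, actions and rewards cannot attain it.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. The condition number $\kappa$ is the ratio of the extreme singular values. We put
\[
\chi=\gamma\lambda,\qquad \ell=1/(1-\chi),
\]
and use $0^0=1$. Positive constants $c,C$, and those hidden in $O,\Theta,\lesssim,\asymp$, depend only on $(\gamma,\lambda,\rb)$ and may change from line to line.

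\section{Preliminary}

We consider a finite Markov decision process with discount $\gamma\in(0,1)$, and a trace parameter $\lambda\in[0,1]$.

\paragraph{Off-Policy Evaluation}
A behavior policy $\mu$ generates one trajectory $X_0,R_1,X_1,R_2,\dots$, where $X_t=(S_t,A_t)$ and $X_0$ is arbitrary. Given the past, the law of $(R_{t+1},S_{t+1})$ depends only on $X_t$. The target policy is $\pi$, and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. Let $P^\mu$ and $P^\pi$ be the transition matrices on state-action pairs.

\begin{assumption}[Ergodicity]\label{a1}
$P^\mu$ is irreducible. Its stationary law is $\xi$, and $\Xi=\mathrm{diag}(\xi)$.
\end{assumption}

Let the integer $H\ge1$ and the number $\tau\ge1$ satisfy, for all pairs $x,y$ and all $n\ge1$,
\begin{equation}\label{eq:Htau}
\E\big[\min\{t\ge0:X_t=y\}\mid X_0=x\big]\le H,
\qquad
\Big\|\sum_{t<n}\big((P^\mu)^t(x,\cdot)-\xi\big)\Big\|_1\le\tau .
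\end{equation}
Finite values exist, also for periodic chains: the sum in \eqref{eq:Htau} is a row of $(I-(P^\mu)^n)(I-P^\mu+\mathbf 1\xi^\top)^{-1}$. For an aperiodic chain, a constant multiple of the usual mixing time is a valid $\tau$.

\subsection*{Linear Function Approximation}
Let $\Phi$ have rows $\phi(x)^\top$, where $\phi(x)\in\mathbb R^p$, and put
\[
\phi_t=\phi(X_t),\qquad d_t=\gamma\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a)-\phi_t .
\]
The TD error of Expected Sarsa at $\theta$ is $R_{t+1}+d_t^\top\theta$. With $R$ the vector of mean rewards, the fixed point solves $A\ts+b=0$, where
\[
A=\Phi^\top\Xi(I-\chi P^\pi)^{-1}(\gamma P^\pi-I)\Phi,\qquad
b=\Phi^\top\Xi(I-\chi P^\pi)^{-1}R .
\]
We also put $M=\Phi^\top\Xi\Phi$. Our assumptions are those of Yang et al.\ (2020), with features and rewards normalized.

\begin{assumption}[Boundedness]\label{a2}
$\|\phi_t\|\le1$, $|R_{t+1}|\le1$ and $\rho_t\le\rb$, for some $\rb>1$.
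\end{assumption}

\begin{assumption}[Solvability]\label{a3}
The smallest singular value of $A$ is at least $\sigma>0$.
\end{assumption}

It follows that $\sigma\le\|A\|_{\rm op}\le2\ell$. Let $\Delta$ be the least number such that $|R_{t+1}+d_t^\top\ts|\le\Delta$ almost surely from every pair. Thus $\Delta\le1+2\|\ts\|$. Finally, let
\[
r=\log\rb/\log(1/\chi),
\]
with $r=0$ if $\lambda=0$. The condition $r>2$ means $\chi^2\rb>1$, in which case the ordinary trace can have infinite variance.

\section{Gradient Expected Sarsa($\lambda$) with Ordinary Traces}

The algorithm $\GES$ starts from $\theta_0=\omega_0=0$ and $e_{-1}=0$, and runs
\begin{gather*}
e_t=\chi\rho_te_{t-1}+\phi_t,\qquad
\theta_{t+1}=\theta_t-\alpha\,d_te_t^\top\omega_t,\\
\omega_{t+1}=\omega_t+\beta\big(e_t(R_{t+1}+d_t^\top\theta_t)-\phi_t\phi_t^\top\omega_t\big).
\end{gather*}
Theorem 2 of Yang et al.\ (2020) states that, for specified constant step-sizes,
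\begin{equation}\label{eq:claim}
\E\|\theta_t-\ts\|^2\le \mathrm{const}\cdot\Big(1-\frac1{12\kappa^3(M)\kappa^4(A)}\Big)^t .
\end{equation}
Its proof applies a theorem of Du and Hu (2019), which concerns exact gradients, to the sampled recursion. The conclusion does not carry over.

\begin{example}\label{ex}
Take one state and two actions, with $\mu(\go)=1/\rb$, $\pi(\go)=1$ and $\chi\rb>1$. Let $\phi\equiv1$ and let every reward be $1$. Then $\ts=1/(1-\gamma)$, $\Delta=0$ and $\kappa(A)=\kappa(M)=1$. Fix any $\alpha>0$ and $\beta\in(0,1]$; the value prescribed for \eqref{eq:claim} is $\beta=1$. With $x_t=\theta_t-\ts$ and $a_t=(1-\gamma)e_t$,
\[
\binom{x_{t+1}}{\omega_{t+1}}=
\begin{pmatrix}1&\alpha a_t\\-\beta a_t&1-\beta\end{pmatrix}\binom{x_t}{\omega_t}.
\]
This matrix has positive determinant, and its smallest singular value is at least $\min\{\alpha,\beta\}a_t-1$. With probability $\rb^{-t}$ we have $A_1=\dots=A_t=\go$. On that event $e_s\ge(\chi\rb)^s$ for $s\le t$, so $\log\|(x_t,\omega_t)\|$ grows at least quadratically in $t$. Since $x_{t+1}-x_t=\alpha a_t\omega_t$ and $a_t\ge1-\gamma$, we obtain $\E[x_t^2+x_{t+1}^2]\to\infty$.
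\end{example}

\section{Bookmarked Gradient Expected Sarsa($\lambda$)}

\paragraph{Bookmarked Trace}
A trace can be moved along the target policy in two ways. Importance sampling moves it at once, but may increase its weight. Alternatively, we can draw the next action from $\pi$ and wait until the behavior trajectory visits the resulting pair. This takes time, but it multiplies the weight by exactly $\chi$.

Algorithm~\ref{alg:trace} uses both. It keeps a live trace $e$ of mass $F$, and a single bookmark with location $Y$, mass $m$ and direction $v$. When $F>m$, the two are merged by a random choice that preserves expectations. There is no threshold to tune, and the learner never controls the environment.

\begin{algorithm}[ht]
\caption{Bookmarked trace on the next $n$ transitions (time is counted from $0$)}\label{alg:trace}
\begin{algorithmic}[1]
\STATE $e\gets\phi_0$, $F\gets1$, $m\gets0$, $v\gets0$, $Y\gets X_0$
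\FOR{$t=0,\dots,n-1$}
\IF{$F>m$}
\STATE with probability $F/(F+m)$, set $(v,Y)\gets(e/F,X_t)$ \hfill(merge)
\STATE $m\gets m+F$, $e\gets0$, $F\gets0$
\ENDIF
\STATE $I_t\gets\mathbf 1\{Y=X_t\}$; output $\tilde e_t=e+I_t\,mv$
\STATE observe $R_{t+1},S_{t+1},A_{t+1}$
\STATE $e\gets\chi\rho_{t+1}e+\phi_{t+1}$, $F\gets\chi\rho_{t+1}F+1$
\IF{$I_t=1$}
\STATE draw $A'\sim\pi(\cdot|S_{t+1})$; set $Y\gets(S_{t+1},A')$, $m\gets\chi m$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A block of $n$ transitions gives the estimates
\begin{equation}\label{eq:est}
\hat A=\frac1n\sum_{t<n}\tilde e_td_t^\top,\qquad \hat b=\frac1n\sum_{t<n}\tilde e_tR_{t+1}.
\end{equation}
We only need products of $\hat A$ and $\hat A^\top$ with vectors that are fixed at the start of the block. These are accumulated in $O(p)$ operations per transition.

\paragraph{Nested Primal-Dual Update}
The descent-ascent field of the bilinear function $\omega^\top Ax$ is given by the skew-symmetric map
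\[
G(x,\omega)=(A^\top\omega,\,-Ax).
\]
Let $\hat G$ be the same map with $\hat A$ in place of $A$. A plain gradient method takes many steps, and each step would need a long block. We arrange the computation so that most steps use short blocks. Let $N$ be an integer to be chosen below, and put
\[
\nu_j=10^{j-1}\sigma,\qquad n_j=\lceil N/100^j\rceil,\qquad J=\min\{j\ge0:\nu_j\ge100\ell\}.
\]
The routine $\Solve(j,g)$ approximates $(G+\nu_jI)^{-1}g$, using level $j+1$ as a preconditioner. Passing to the next level multiplies the number of blocks by $50$ and divides their length by $100$. At level $J-1$, the update is a regularized primal-dual gradient step with constant step-size $1/\nu_J$.

\begin{algorithm}[ht]
\caption{$\BGES$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0,\sigma,N,T$. Set $K=\lfloor T/(402N)\rfloor$.
\FOR{$k=1,\dots,K$}
\STATE $q_k\gets\hat A\theta_{k-1}+\hat b$, from the next block of length $N_k=N+\lfloor2^{k-K}T/4\rfloor$
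\STATE $(x,\omega)\gets\Solve(0,(0,q_k))$; \ $\theta_k\gets\theta_{k-1}+x$
\ENDFOR
\STATE \textbf{Output:} $\hat\theta_T=\theta_K$
\end{algorithmic}
\smallskip
\textbf{Routine} $\Solve(j,g)$, for $g\in\mathbb R^{2p}$
\begin{algorithmic}[1]
\STATE if $j=J$, return $g/\nu_J$; otherwise set $z\gets0$
\FOR{$i=1,\dots,50$}
\STATE compute $\hat Gz$ from the next block of length $n_j$
\STATE $z\gets z+\Solve(j+1,\ g-\hat Gz-\nu_jz)$
\ENDFOR
\STATE return $z$
\end{algorithmic}
\end{algorithm}

\section{Finite-Time Performance Analysis}

All our upper bounds are expressed through
\[
V(n)=\tau+\sum_{k\ge0}\chi^{2k}\min\{\rb^{\,k},H,n\},\qquad C_0=16000\,\rb^2\ell^5 .
\]
The function $V(n)$ is nondecreasing and bounded, and $V(n)/n$ is nonincreasing. Splitting the sum where $\rb^{\,k}$ passes $\min\{H,n\}$ gives
\begin{equation}\label{eq:Vorder}
V(n)\asymp
\begin{cases}
\tau,&r<2,\\
\tau+\log\min\{H,n\},&r=2,\\
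\tau+\min\{H,n\}^{1-2/r},&r>2.
\end{cases}
\end{equation}

\begin{theorem}[Accuracy of One Block]\label{thm:block}
Under Assumptions \ref{a1}--\ref{a3}, for every $n\ge1$ and every initial pair, the estimates \eqref{eq:est} satisfy
\[
\E\|\hat A-A\|^2\le C_0\frac{V(n)}n,\qquad
\E\|\hat A\ts+\hat b\|^2\le\frac{C_0\Delta^2}4\,\frac{V(n)}n .
\]
\end{theorem}
The proof is in Appendix A.

\subsection{Linear Convergence Rate}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\lambda\in[0,1]$, and let $N$ be a positive integer with
\begin{equation}\label{eq:N}
C_0V(N)/N\le10^{-8}\sigma^2 .
\end{equation}
For every $T\ge1$, every $\theta_0$ and every initial pair, Algorithm~\ref{alg:main} reads at most $T$ transitions, and
\begin{equation}\label{eq:main}
\E\|\hat\theta_T-\ts\|^2\le128\,e^{-T/(100N)}\|\theta_0-\ts\|^2+4C_0\frac{\Delta^2V(T)}{\sigma^2T}.
\end{equation}
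Apart from evaluating features and policies, it takes $O(pT)$ operations. It stores $O(J)$ vectors of length $p$ and one bookmarked pair, where $J=O(\log(2+1/\sigma))$.
\end{theorem}

\begin{remark}
The proof is in Appendix B. By \eqref{eq:Vorder}, the least $N$ satisfying \eqref{eq:N} is $O(\tau\sigma^{-2})$ for $r<2$ and $O((\tau+\log(2+1/\sigma))\sigma^{-2})$ for $r=2$. For $r>2$,
\begin{equation}\label{eq:Norder}
N\asymp\tau\sigma^{-2}+\min\{\sigma^{-r},\,H^{1-2/r}\sigma^{-2}\}.
\end{equation}
If $\Delta=0$, as in Example~\ref{ex}, the convergence to $\ts$ is linear. On every fixed problem the error is of order at most $1/T$, whatever the tails of the ordinary trace. Neither $p$ nor $\kappa(M)$ appears in \eqref{eq:main}.
\end{remark}

\begin{remark}
The hitting time need not be known. With $H=\infty$ we still have $V(n)/n\to0$, and an $N$ chosen for this larger function satisfies \eqref{eq:N}. The bound \eqref{eq:main} then holds with the true $H$. The algorithm does need valid bounds $\sigma$ and $\tau$.
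\end{remark}

\subsection{A Further Analysis via Lower Bounds}

In this subsection we fix $(\gamma,\lambda,\rb)$ with $\lambda<1$ and $r>2$. Let $\mathcal C(H,\tau,\sigma)$ be the class of finite problems, together with their initial pairs, that satisfy Assumptions \ref{a1}--\ref{a3}, the bounds \eqref{eq:Htau} and $\|\ts\|\le1$. An estimator may be any randomized function of $\phi,\mu,\pi$ and $(X_0,R_1,\dots,R_T,X_T)$. Its time and memory are unrestricted. The proofs are in Appendix C.

\begin{theorem}[Optimal Linear Rate]\label{thm:rate}
There are $c,C$ such that, if $\sigma\le c$, $\tau\ge C$ and $H\ge C\sigma^{-r}$, the class $\mathcal C(H,\tau,\sigma)$ contains two problems with $p=2$, $\Delta=0$ and $\|\ts\|=1$ that have the following property. For every $T$ and every estimator, on at least one of them,
\[
\E\|\hat\theta_T-\ts\|^2\ge(1-C\sigma^r)^T .
\]
\end{theorem}

\begin{remark}
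If also $\tau\le\sigma^{2-r}$, then \eqref{eq:Norder} gives $N\asymp\sigma^{-r}$. The optimal contraction factor is therefore $1-\Theta(\sigma^r)$, and $\BGES$ attains it.

To compare with \eqref{eq:claim}, note that $\|A^\top u\|\le2\ell(u^\top Mu)^{1/2}$ for every vector $u$. Hence $\kappa(M)\le(2\ell/\sigma)^2$ and $\kappa^3(M)\kappa^4(A)=O(\sigma^{-10})$. So for $r>10$, no algorithm achieves the factor in \eqref{eq:claim} on all problems, even among those with $\Delta=0$. For instance, $\gamma=\lambda=0.99$ and $\rb=2$ give $r\approx34.5$.
\end{remark}

\begin{theorem}[Minimax Risk]\label{thm:minimax}
There are $c,C$ such that, for $\sigma\le c$, $C\le\tau\le H$ and $T\ge C$,
\[
\inf_{\hat\theta_T}\ \sup_{\mathcal C(H,\tau,\sigma)}\E\|\hat\theta_T-\ts\|^2
\asymp\min\Big\{1,\ \frac{\tau+\min\{H,T\}^{1-2/r}}{\sigma^2T}\Big\}.
\]
This order is attained by $\BGES$ with $\theta_0=0$ and the least $N$ satisfying \eqref{eq:N}.
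\end{theorem}

The bookmark has to recognize a state when the trajectory returns to it. Some use of the state is necessary. Call an estimator \emph{state-blind} if it sees each $S_t$ only through $\phi(S_t,\cdot)$, $\mu(\cdot|S_t)$ and $\pi(\cdot|S_t)$. This covers $\GES$ and LSTD($\lambda$), together with their clipped, truncated, restarted and averaged versions.

\begin{proposition}\label{prop:blind}
There are $c,C$ such that, for $T\ge2$, every state-blind estimator has worst-case mean square error at least $cT^{-2/r}$ on $\mathcal C(\lceil C\log T\rceil,C,c)$. On the same class, $\BGES$ has error $O((\log T)^{1-2/r}/T)$.
\end{proposition}

\section{Related Works}

Table~\ref{tab} lists the closest guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{5.3cm}|p{3.1cm}|p{6.2cm}|}
\hline
Algorithm & Fixed point & Guarantee\\\hline
TDC (Xu et al.\ 2019; Kaledin et al.\ 2020) & $\lambda=0$ & mean square error $\tilde O(1/T)$ or $O(1/T)$\\\hline
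GTB($\lambda$) (Touati et al.\ 2018) & changed by cutting traces & mean square error $O(1/T)$\\\hline
GTD($\lambda$), TDC($\lambda$) (Liu et al.\ 2025; Mahadevan et al.\ 2026) & TD($\lambda$), every $\lambda$ & almost sure convergence, no rate\\\hline
PER-ETD(0) (Guan et al.\ 2022) & emphatic & $\tilde O(1/T)$ if $\gamma^2\rb\le1$, a slower power otherwise\\\hline
$\GES$ (Yang et al.\ 2020) & TD($\lambda$), every $\lambda$ & \eqref{eq:claim}, contradicted by Example~\ref{ex}\\\hline
$\BGES$, Theorem~\ref{thm:main} & TD($\lambda$), every $\lambda$ & linear term plus $O(1/T)$; matching lower bounds for $r>2$, $\lambda<1$\\\hline
\end{tabular}
\caption{Off-policy evaluation with linear features. In this table the hidden constants depend on the problem.}\label{tab}
\end{table}

For unbounded traces, Yu (2017) proved convergence of constrained gradient TD methods. Liu, Chen and Zhang (2025) and Mahadevan et al.\ (2026) removed the projections. These papers treat the state-value form of the problem and analyze the unmodified algorithms, whereas our rates concern a modified one. Durmus et al.\ (2021) give moment bounds for linear stochastic approximation with unbounded Markovian noise under a drift condition. Example~\ref{ex} shows that no such stability bound can cover $\GES$ in general. Du et al.\ (2017) obtain linear convergence to the empirical solution of a stored data set.

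The threshold $\gamma^2\rb=1$ and the slower polynomial rates above it appear in Guan, Xu and Liang (2022), who restart emphatic traces periodically. Hu and Wager (2023) established slow polynomial minimax rates for a scalar policy value under partial observation. Mehrabi and Wager (2024) obtained such rates under weak distributional overlap. Our lower bounds use the same kind of advance-or-reset chain as Hu and Wager, and Proposition~\ref{prop:blind} is in the spirit of their separation between hidden and observed states. What we add are features that make the dependence on $\sigma$ sharp and that give the linear-rate bound.

Several parts of the algorithm have earlier sources. Building target-policy paths from observed transitions is used by Fonteneau et al.\ (2013) and Mandel et al.\ (2016), with stored data. Dai and Walter (2021) use returns to one state for on-policy evaluation in constant space, with bounds in terms of the hitting time. The random merge is weighted reservoir sampling (Chao 1982). The outer loop follows streaming variance reduction (Frostig et al.\ 2015). The routine $\Solve$ combines the proximal point method (Rockafellar 1976) with recursive preconditioning (Spielman and Teng 2014); see Derezi\'nski and Sidford (2025) for recursion over regularized systems. To our knowledge, the merge rule $F>m$, its analysis, and the optimal linear rate have not appeared before.

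\section{Conclusion}

We have replaced the linear convergence statement for $\GES$ by a bound that holds for every $\lambda$, under the same assumptions and with the same order of work per transition. In the heavy-tailed regime it has the optimal noise term and, for $\tau\le\sigma^{2-r}$ and large hitting times, the optimal linear rate. The price is a logarithmic factor in memory and a test of equality between states. We claim no optimality for $r\le2$ or $\lambda=1$, nor in the prefactor $C_0$. The numerical constants were chosen to keep the proofs short and are too large for direct practical use.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Chao, M.~T. 1982. A general purpose unequal probability sampling plan. \emph{Biometrika} 69.

Dai, F.~Z.; Walter, M.~R. 2021. Loop estimator for discounted values in Markov reward processes. \emph{AAAI}. arXiv:2002.06299.

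Derezi\'nski, M.; Sidford, A. 2025. Approaching optimality for solving dense linear systems with low-rank structure. arXiv preprint.

Du, S.~S.; Chen, J.; Li, L.; Xiao, L.; Zhou, D. 2017. Stochastic variance reduction methods for policy evaluation. \emph{ICML}.

Du, S.~S.; Hu, W. 2019. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. \emph{AISTATS}.

Durmus, A.; Moulines, E.; Naumov, A.; Samsonov, S.; Wai, H.-T. 2021. On the stability of random matrix product with Markovian noise. \emph{COLT}. arXiv:2102.00185.

Fonteneau, R.; Murphy, S.~A.; Wehenkel, L.; Ernst, D. 2013. Batch mode reinforcement learning based on the synthesis of artificial trajectories. \emph{Annals of Operations Research} 208.

Frostig, R.; Ge, R.; Kakade, S.~M.; Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. \emph{COLT}.

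Guan, Z.; Xu, T.; Liang, Y. 2022. PER-ETD: A polynomially efficient emphatic temporal difference learning method. \emph{ICLR}. arXiv:2110.06906.

Harris, T.~E. 1960. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.

Hu, Y.; Wager, S. 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics} 51. arXiv:2110.12343.

Kaledin, M.; Moulines, E.; Naumov, A.; Tadic, V.; Wai, H.-T. 2020. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. \emph{COLT}.

Liu, S.~D.; Chen, S.; Zhang, S. 2025. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \emph{JMLR} 26. arXiv:2401.07844.

Mahadevan, V.; Chen, C.; Liu, S.~D.; Zhang, S. 2026. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

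Mandel, T.; Liu, Y.-E.; Brunskill, E.; Popovi\'c, Z. 2016. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}.

Mehrabi, M.; Wager, S. 2024. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Rockafellar, R.~T. 1976. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14.

Spielman, D.~A.; Teng, S.-H. 2014. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35.

Touati, A.; Bacon, P.-L.; Precup, D.; Vincent, P. 2018. Convergent Tree Backup and Retrace with function approximation. \emph{ICML}.

Xu, T.; Zou, S.; Liang, Y. 2019. Two time-scale off-policy TD learning: Non-asymptotic analysis over Markovian samples. \emph{NeurIPS}.

Yang, L.; Zheng, G.; Zhang, Y.; Zheng, Q.; Li, P.; Pan, G. 2020. On convergence of gradient Expected Sarsa($\lambda$). arXiv:2012.07199.

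Yu, H. 2017. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.
\par\endgroup

\section*{Appendix A: Proof of Theorem \ref{thm:block}}

\subsection*{A.1: Some Preliminaries}

Let $(e_t,F_t,m_t,v_t,Y_t)$ be the variables of Algorithm~\ref{alg:trace} at the start of round $t$, with $t=n$ denoting their final values. A superscript $+$ marks their values just after the merge step. Let $\F_t\subset\F_t^+$ be the histories at these two moments; both contain $X_t$. Put $J_t=\mathbf 1\{F_t>m_t\}$, so $J_0=1$.

By induction, $\|e\|\le F$ and $\|v\|\le1$ at all times. Also $F_t^+\le m_t^+$ and $m_{t+1}=\chi^{I_t}m_t^+\ge\chi m_t^+$. Therefore
\begin{equation}\label{eq:inv}
F_t-1\le\rb\,m_t .
\end{equation}
Assumption~\ref{a1} gives $\mu>0$. Hence, for every function $u$ on pairs,
\begin{equation}\label{eq:is}
\E[\rho_{t+1}u(X_{t+1})\mid\F_t^+]=(P^\pi u)(X_t),\qquad \E[\rho_{t+1}^2\mid\F_t^+]\le\rb .
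\end{equation}

\begin{lemma}\label{lem:mass}
Let $V'=V(n)-\tau$. Then $\E F_t^2\le36\rb\ell^2V'$ for $0\le t\le n$.
\end{lemma}

\begin{proof}
Let $y=\min\{H,n\}$, and let $h\ge0$ be the largest integer with $\rb^{\,h}\le y$. Put
\[
S=\sum_{k\le h}(\chi^2\rb)^k,\qquad W=\sum_{k\le h}(\chi\rb)^k,\qquad \varepsilon=\ell\chi^{h+1}.
\]
Then $V'=S+y\chi^{2h+2}/(1-\chi^2)$, and so
\begin{equation}\label{eq:aux}
\varepsilon W\le\ell S,\qquad \varepsilon^2y\le2\ell(V'-S).
\end{equation}

\emph{Step 1: young and old mass.}
Unrolling the recursion gives $F_t=\sum_{k=0}^tL_{t,k}$, where
\[
L_{t,k}=\chi^k\prod_{i=t-k+1}^t\rho_i(1-J_{i-1}).
\]
We have $L_{t,k}\le(\chi\rb)^k$, and \eqref{eq:is} gives $\E[L_{t,k}\mid\F_{t-k}]\le\chi^k$. Let $F_t^{\rm y}$ be the sum over $k\le h$ and $F_t^{\rm o}$ the sum over $k>h$. Then
\begin{equation}\label{eq:yo}
F_t^{\rm y}\le W,\qquad \E F_t^{\rm o}\le\varepsilon,\qquad
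\E(F_t^{\rm y})^2\le2\sum_{j\le k\le h}(\chi\rb)^j\chi^k\le2\ell S .
\end{equation}

\emph{Step 2: the mean mass of the bookmark.}
For $s<t$ define
\[
Z_{s,t}=\prod_{i=s}^{t-1}\chi^{I_i}\prod_{i=s+1}^{t-1}(1-J_i)\in[0,1].
\]
If $s$ is the last merge time before $t$, then $m_t=m_s^+Z_{s,t}$ and $m_s^+\le2F_s\le2W+2F_s^{\rm o}$. Consequently,
\begin{equation}\label{eq:m}
m_t\le2W+2\sum_{s<t}F_s^{\rm o}Z_{s,t}.
\end{equation}
Condition on $\F_a^+$. By \eqref{eq:Htau} and Markov's inequality, the behavior chain visits $Y_a^+$ during $[a,a+2H)$ with probability at least $1/2$. On that event, either a merge occurs in $(a,a+2H)$, or $I_i=1$ at the first such visit. In both cases $Z_{a,a+2H}\le\chi$. Thus $\E[Z_{a,a+2H}\mid\F_a^+]\le(1+\chi)/2$.

Now $Z_{s,t}$ is at most the product of these variables over the complete windows $a=s,s+2H,\dots$ contained in $[s,t)$. Successive conditioning gives
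\[
\E[Z_{s,t}\mid\F_s^+]\le\Big(\frac{1+\chi}2\Big)^{\lfloor(t-s)/(2H)\rfloor}.
\]
The sum of the right side over $s<t$ is at most $\min\{n,4H\ell\}\le4\ell y$. Since $F_s^{\rm o}$ is $\F_s^+$-measurable, \eqref{eq:yo} and \eqref{eq:m} yield
\begin{equation}\label{eq:Em}
\E m_t\le2W+8\ell\varepsilon y\qquad(0\le t\le n).
\end{equation}

\emph{Step 3: the second moment of the old mass.}
If $L_{t,k}>0$, no merge occurs at times $t-k,\dots,t-1$, so $m_t\le m_{t-k}$. Hence $\E[m_tL_{t,k}]\le\chi^k\E m_{t-k}$. By \eqref{eq:inv}, $F_t^{\rm o}\le F_t-1\le\rb m_t$. Using \eqref{eq:Em} and then \eqref{eq:aux},
\[
\E(F_t^{\rm o})^2\le\rb\sum_{h<k\le t}\E[m_tL_{t,k}]
\le\rb\,\varepsilon(2W+8\ell\varepsilon y)\le16\rb\ell^2V'.
\]
Together with \eqref{eq:yo}, this gives $\E F_t^2\le4\ell S+32\rb\ell^2V'\le36\rb\ell^2V'$.
\end{proof}

\subsection*{A.2: Proof of Theorem \ref{thm:block}}

\begin{proof}
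Let $f_t=f(X_t,R_{t+1},S_{t+1})$ be a vector of any dimension with $\|f_t\|\le1$. Put
\[
\bar f(x)=\E[f_t\mid X_t=x],\quad u=(I-\chi P^\pi)^{-1}\bar f,\quad
\psi(x)=\phi(x)u(x)^\top,\quad \Gamma=\sum_x\xi(x)\psi(x).
\]
Then $\|u(x)\|\le\ell$ and $\|\psi(x)\|\le\ell$. We shall prove
\begin{equation}\label{eq:general}
\E\Big\|\sum_{t<n}\tilde e_tf_t^\top-n\Gamma\Big\|^2\le4000\,\rb^2\ell^5\,nV(n).
\end{equation}
The choice $f_t=d_t/2$ has $\Gamma=A/2$ and gives the first assertion. The choice $f_t=(R_{t+1}+d_t^\top\ts)/\Delta$ has $\Gamma=0$ and gives the second. If $\Delta=0$, the second assertion is immediate.

\emph{Step 1: a martingale decomposition.}
Let $U_t=e_tu(X_t)^\top+m_tv_tu(Y_t)^\top$, and define $U_t^+$ likewise from the post-merge variables. Put
\[
D_t=U_t^+-U_t,\qquad D_t^+=\tilde e_tf_t^\top+U_{t+1}-\psi(X_{t+1})-U_t^+ .
\]
Since $U_0=\psi(X_0)$, telescoping gives
\begin{equation}\label{eq:dec}
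\sum_{t<n}\tilde e_tf_t^\top-n\Gamma
=\sum_{t<n}(\psi(X_t)-\Gamma)+\sum_{t<n}(D_t+D_t^+)-(U_n-\psi(X_n)).
\end{equation}
The merge probabilities give $\E[D_t\mid\F_t]=0$ and
\[
\E[\|D_t\|^2\mid\F_t]=J_tF_tm_t\big\|(e_t/F_t)u(X_t)^\top-v_tu(Y_t)^\top\big\|^2\le4\ell^2F_t^2 .
\]
The remaining updates give
\[
D_t^+=e_t^+\big(f_t+\chi\rho_{t+1}u(X_{t+1})-u(X_t)\big)^\top
+I_tm_t^+v_t^+\big(f_t+\chi u(Y_{t+1})-u(X_t)\big)^\top .
\]
When $I_t=1$, the conditional law of $Y_{t+1}$ is $P^\pi(X_t,\cdot)$. By \eqref{eq:is} and $u=\bar f+\chi P^\pi u$, both terms have mean zero given $\F_t^+$. Bounding variances by second moments and using $1+\chi\ell=\ell$, we get
\[
\E[\|D_t^+\|^2\mid\F_t^+]\le2\ell^2\big(\rb F_t^2+I_t(m_t^+)^2\big).
\]

\emph{Step 2: the martingale and boundary terms.}
We have $(m_t^+)^2-m_t^2=J_t(2m_tF_t+F_t^2)\le3F_t^2$. Also $m_{t+1}^2=(m_t^+)^2-(1-\chi^2)I_t(m_t^+)^2$. Summing gives
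\[
m_n^2+(1-\chi^2)\sum_{t<n}I_t(m_t^+)^2\le3\sum_{t<n}F_t^2 .
\]
Let $Q=\sum_{t=0}^n\E F_t^2$. The increments $D_0,D_0^+,D_1,\dots$ are orthogonal, so
\[
\E\Big\|\sum_{t<n}(D_t+D_t^+)\Big\|^2\le\ell^2(4+2\rb+6\ell)Q\le12\rb\ell^3Q .
\]
Moreover $\|U_n-\psi(X_n)\|\le\ell(F_n+m_n)$, and the second moment of this bound is at most $6\ell^2Q$.

\emph{Step 3: the Markov term.}
Put $a_t=\psi(X_t)-\Gamma$. Then $\|a_s\|\le2\ell$, and \eqref{eq:Htau} gives $\|\E[\sum_{t=s}^{n-1}a_t\mid X_s]\|\le\tau\ell$. Therefore
\[
\E\Big\|\sum_{t<n}a_t\Big\|^2\le2\sum_{s<n}\E\Big\langle a_s,\sum_{t=s}^{n-1}a_t\Big\rangle\le4n\tau\ell^2 .
\]
Lemma~\ref{lem:mass} gives $Q\le72n\rb\ell^2V'$. By \eqref{eq:dec}, the left side of \eqref{eq:general} is at most
\[
3\big(4n\tau\ell^2+18\rb\ell^3Q\big)\le12n\tau\ell^2+3888\,n\rb^2\ell^5V',
\]
which proves \eqref{eq:general}.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:main}}

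Every block starts at a deterministic time with a new trace. By the Markov property, Theorem~\ref{thm:block} holds for it conditionally on everything that came before.

\subsection*{B.1: Accuracy of the Nested Update}

Put $B_j=G+\nu_jI$. These matrices commute. Since $G^\top=-G$,
\begin{equation}\label{eq:skew}
\|B_jz\|^2=\|Gz\|^2+\nu_j^2\|z\|^2,\qquad \sigma\|z\|\le\|Gz\|\le2\ell\|z\|.
\end{equation}
Together with $I-B_{j+1}^{-1}B_j=0.9\,\nu_{j+1}B_{j+1}^{-1}$, this gives
\begin{equation}\label{eq:res}
\|B_j^{-1}\|_{\rm op}\le1/\nu_j,\qquad
\|B_{j+1}^{-1}B_j\|_{\rm op}\le1,\qquad
\|I-B_{j+1}^{-1}B_j\|_{\rm op}\le0.9 .
\end{equation}

\begin{lemma}\label{lem:solve}
Assume \eqref{eq:N}. For $0\le j\le J$, conditionally on any history at the time of the call, and for any $g$ determined by that history,
\[
\|\Solve(j,g)-B_j^{-1}g\|_{L^2}\le0.02\,\|B_j^{-1}g\| .
\]
A call at level $0$ reads at most $200N$ transitions.
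\end{lemma}

\begin{proof}
We use downward induction on $j$. At level $J$ we have $g/\nu_J-B_J^{-1}g=\nu_J^{-1}GB_J^{-1}g$, and $2\ell/\nu_J\le0.02$.

Let $j<J$. Since $N/100^j\le n_j\le N$, condition \eqref{eq:N} gives
\[
C_0V(n_j)/n_j\le100^j\,10^{-8}\sigma^2=10^{-6}\nu_j^2 .
\]
Let $z_0=0,z_1,\dots,z_{50}$ be the iterates. Put $z^*=B_j^{-1}g$, $y_i=z_i-z^*$ and $w_i=(\hat G-G)z_i$, where $\hat G$ comes from the block read after $z_i$ is formed. Since $\|\hat G-G\|_{\rm op}\le\|\hat A-A\|$, Theorem~\ref{thm:block} and \eqref{eq:res} give
\[
\|B_{j+1}^{-1}w_i\|_{L^2}\le10^{-4}\|z_i\|_{L^2}\le10^{-4}\big(\|y_i\|_{L^2}+\|z^*\|\big).
\]
The argument passed to level $j+1$ is $-B_jy_i-w_i$. Hence
\[
y_{i+1}=(I-B_{j+1}^{-1}B_j)y_i-B_{j+1}^{-1}w_i+\epsilon_i,
\]
where the induction hypothesis and \eqref{eq:res} give $\|\epsilon_i\|_{L^2}\le0.02(\|y_i\|_{L^2}+\|B_{j+1}^{-1}w_i\|_{L^2})$. By Minkowski's inequality,
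\[
\|y_{i+1}\|_{L^2}\le0.921\,\|y_i\|_{L^2}+1.02\cdot10^{-4}\|z^*\| .
\]
Now $\|y_0\|=\|z^*\|$, $0.921^{50}<0.017$ and $1.02\cdot10^{-4}/0.079<0.002$. So $\|y_{50}\|_{L^2}\le0.02\|z^*\|$, which completes the induction.

For $j<J$ we have $\nu_j<100\ell$, so $100^j<10^6\ell^2/\sigma^2\le N$ by \eqref{eq:N}. Thus $n_j\le2N/100^j$. A call at level $0$ reads $50^{j+1}$ blocks at level $j$, and $\sum_{j<J}50^{j+1}n_j\le200N$.
\end{proof}

\subsection*{B.2: Proof of Theorem \ref{thm:main}}

\begin{proof}
The number of transitions is at most $\sum_{k\le K}(N_k+200N)\le201NK+T/2\le T$. Each loop iteration reads at least one transition and does $O(p)$ work outside its block and its recursive call. Each active level stores a bounded number of vectors. This proves the statements on cost.

Fix $q\in\mathbb R^p$ and put $z^\circ=(-A^{-1}q,0)$, so that $Gz^\circ=(0,q)$. By \eqref{eq:skew},
\[
\|B_0^{-1}Gz^\circ\|\le\|z^\circ\|,\qquad
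\|B_0^{-1}Gz^\circ-z^\circ\|=\nu_0\|B_0^{-1}z^\circ\|\le0.1\|z^\circ\| .
\]
By Lemma~\ref{lem:solve}, the first component $x$ of $\Solve(0,(0,q))$ therefore satisfies, conditionally on the past,
\begin{equation}\label{eq:inner}
\|x+A^{-1}q\|_{L^2}\le0.12\,\|A^{-1}q\| .
\end{equation}

In epoch $k$, write $q_k=A(\theta_{k-1}-\ts)+w$, where
\[
w=(\hat A-A)(\theta_{k-1}-\ts)+(\hat A\ts+\hat b).
\]
Then $\theta_k-\ts=(x+A^{-1}q_k)-A^{-1}w$. With $\mathcal E_k=\|\theta_k-\ts\|_{L^2}$, inequality \eqref{eq:inner} gives
\[
\mathcal E_k\le0.12\,\mathcal E_{k-1}+1.12\,\|w\|_{L^2}/\sigma .
\]
We have $N_k\ge N$ and $2^{k-K}T/4\le N_k\le T$. Put $s=(\Delta/\sigma)\sqrt{C_0V(T)/T}$. Theorem~\ref{thm:block}, condition \eqref{eq:N} and the monotonicity of $V(n)$ and $V(n)/n$ give
\[
\|w\|_{L^2}/\sigma\le10^{-4}\mathcal E_{k-1}+2^{(K-k)/2}s .
\]
Thus $\mathcal E_k\le\mathcal E_{k-1}/8+1.12\cdot2^{(K-k)/2}s$, and
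\[
\mathcal E_K\le8^{-K}\mathcal E_0+\frac{1.12}{1-\sqrt2/8}\,s\le8^{-K}\mathcal E_0+\sqrt2\,s .
\]
This also holds for $K=0$. Squaring gives $\mathcal E_K^2\le2\cdot64^{-K}\mathcal E_0^2+4s^2$. Finally, $K\ge T/(402N)-1$ and $\log64>4.02$, so $64^{-K}\le64e^{-T/(100N)}$.
\end{proof}

\section*{Appendix C: Proofs of the Lower Bounds}

Throughout this appendix, $\lambda<1$ and $\chi^2\rb>1$. Note that $\chi^r=1/\rb$.

\subsection*{C.1: Some Preliminaries}

\paragraph{The ladder.}
The ladder of height $h$ has states $0,\dots,h$. The action $\go$ moves $s$ to $\min\{s+1,h\}$, and $\reset$ moves $s$ to $0$. Let $\mu(\go|s)=1/\rb$ and $\pi(\go|s)=1$, and start at $(0,\reset)$. Write $x_s=(s,\go)$ and $\xi_0=(\rb-1)/\rb^2$. Then
\[
\xi(x_s)=\xi_0\rb^{-s}\ \ (s<h),\qquad \xi(x_h)=\rb^{-h-1},\qquad \sum_s\xi(s,\reset)=\rb\xi_0 .
\]
Two copies that use the same actions from time $1$ on coalesce after the first common $\reset$. Hence \eqref{eq:Htau} holds with $\tau=C$. The excursions between resets are i.i.d.\ with mean length $\rb/(\rb-1)$, and each contains a given pair with probability at least $c\rb^{-h}$. By Wald's identity, all expected hitting times are at most $C\rb^{\,h}$.

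\paragraph{A feature with a small key matrix.}
Since $\chi^2\rb>1$, we can fix $k\ge1$, depending only on $(\gamma,\lambda,\rb)$, such that
\[
w:=\gamma(1-\lambda)\chi^{k-1}\quad\text{satisfies}\quad w^2>4\rb^{-k}.
\]
Note that $w\le\gamma^k$. For $h>k$ and $a\in[w/2,w]$, let $\varphi_a$ equal $a$ at $x_0$, $1$ at $x_k$, and $0$ elsewhere. Define
\[
\mathcal K=(I-\chi P^\pi)^{-1}(\gamma P^\pi-I)=-I+\gamma(1-\lambda)P^\pi(I-\chi P^\pi)^{-1}.
\]
The function $\mathcal K\varphi_a$ equals $w-a$ at $x_0$ and $-1$ at $x_k$. It is at least $\chi w$ at every $\reset$ pair, and it is nonnegative except at $x_k$. In particular,
\begin{equation}\label{eq:cancel}
\varphi_a^\top\Xi\mathcal K\varphi_a=\xi_0(wa-a^2-\rb^{-k}).
\end{equation}
This is a positive constant $\sigma_0\le1$ at $a=w/2$ and is negative at $a=w$. So it takes every value in $[0,\sigma_0]$.

\paragraph{Two-point bound.}
Suppose that two problems have scalar solutions $\pm\vartheta$, and that the laws of the observations are within total variation distance $1/2$. Then any estimator has the wrong sign, or is zero, with probability at least $1/4$ on one of them. Its worst-case mean square error is therefore at least $\vartheta^2/4$. This is Le Cam's method. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ suffices. For $0\le\eta\le1/2$, the divergence between $\{\pm1\}$-valued variables with means $\eta$ and $-\eta$ is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$.

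\subsection*{C.2: Proof of Theorem \ref{thm:rate}}

\begin{proof}
Take a ladder with $h>k$, and choose $a$ so that \eqref{eq:cancel} is zero. Define a second feature by
\[
\varphi'(x_s)=\gamma^{h-s},\qquad \varphi'(s,\reset)=\gamma^{h+1},
\]
and let $\phi=\frac12(\varphi_a,\varphi')^\top$. The second coordinate of $d_t$ is $-\frac12(1-\gamma)\mathbf 1\{X_t=x_h\}$. The two problems have rewards
\[
R_{t+1}=\pm\tfrac12(1-\gamma)\mathbf 1\{X_t=x_h\}.
\]
Their TD errors vanish identically at $\ts=(0,\pm1)^\top$.

We next bound the smallest singular value of $A$. Write
\[
4A=\begin{pmatrix}0&a_{12}\\a_{21}&a_{22}\end{pmatrix}.
\]
The function $\mathcal K\varphi'$ takes values in $[-1,0]$ and equals $-(1-\gamma)\ell\chi^h$ at $x_0$. Since $\gamma\rb>1$,
\[
|a_{12}|\ge\xi_0a(1-\gamma)\ell\chi^h\ge c\chi^h,\qquad
|a_{22}|\le\sum_x\xi(x)\varphi'(x)\le C\gamma^h .
\]
In $a_{21}=\varphi'^\top\Xi\mathcal K\varphi_a$, keep only the $\reset$ pairs and the single negative term:
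\[
a_{21}\ge\xi_0\gamma^h\big(\rb\gamma\chi w-(\gamma\rb)^{-k}\big)\ge\tfrac34\xi_0w\gamma^h .
\]
Here we used $\rb\gamma\chi\ge1$ and $(\gamma\rb)^{-k}<w^2/(4\gamma^k)\le w/4$. The nonzero entries of $(4A)^{-1}$ are $1/a_{12}$, $1/a_{21}$ and $-a_{22}/(a_{12}a_{21})$. As $\gamma\ge\chi$, each is at most $C\chi^{-h}$ in absolute value. So the smallest singular value of $A$ is at least $c_1\chi^h$, for a constant $c_1>0$.

Let $h$ be the largest integer with $c_1\chi^h\ge\sigma$. For small $\sigma$ we have $h>k$ and $\rb^{-h}=\chi^{rh}\asymp\sigma^r$. Both problems then belong to $\mathcal C(H,\tau,\sigma)$.

The two problems have the same dynamics. Their observations coincide on the event $E$ that $A_1,\dots,A_{T-1}$ contains no run of $h+1$ consecutive $\go$ actions. Harris's inequality (Harris 1960) states that decreasing events of independent bits are positively correlated. The event $E$ is an intersection of at most $T$ such events, each of probability $1-\rb^{-h-1}$. Hence
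\[
\Pr(E)\ge(1-\rb^{-h-1})^T\ge(1-C\sigma^r)^T .
\]
For any vector, the average of its squared distances to $(0,1)^\top$ and $(0,-1)^\top$ is at least $1$. So the average of the two risks is at least $\Pr(E)$.
\end{proof}

\subsection*{C.3: Proof of Theorem \ref{thm:minimax}}

\begin{proof}
\emph{Upper bound.}
On the class, $\Delta\le3$. The least admissible $N$ is at least $2$, and $N-1$ violates \eqref{eq:N}. Thus $N\le CV(N)/\sigma^2$. If $T<402N$, the output is $0$ and the risk is at most $1$, while $V(T)/T\ge V(N)/(402N)\ge c\sigma^2$. If $T\ge402N$, then $V(T)/(\sigma^2T)\le1$ and
\[
e^{-T/(100N)}\le100N/T\le CV(T)/(\sigma^2T).
\]
In both cases the risk is at most $C\min\{1,V(T)/(\sigma^2T)\}$. Now apply \eqref{eq:Vorder}.

For the lower bound we take $p=1$ and $\phi=\varphi_a$, with $a$ chosen in \eqref{eq:cancel} so that $A=\sigma$. We give one construction for each term.

\emph{The hitting term.}
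Let $C_1\ge1$ be such that the ladder has hitting times at most $C_1\rb^{\,h}$. Take the largest $h$ with $C_1\rb^{\,h}\le\min\{H,T\}$. Then $h>k$ once $H,T\ge C$. Let the rewards at $x_h$ be independent signs with mean $\pm\eta$, and let all other rewards be zero. The two solutions are opposite, are linear in $\eta$, and satisfy
\[
|\ts|=|b|/\sigma\ge\xi_0a\chi^h\eta/\sigma .
\]
Choose the largest $\eta\le\frac14\sqrt{\rb^{\,h}/T}$ for which $|\ts|\le1$. Since $\Pr(X_t=x_h)\le\rb^{-h}$, the divergence between the two laws is at most $4T\rb^{-h}\eta^2\le1/4$. The two-point bound gives a risk of at least
\[
c\min\Big\{1,\frac{(\chi^2\rb)^h}{\sigma^2T}\Big\}\ge
c\min\Big\{1,\frac{\min\{H,T\}^{1-2/r}}{\sigma^2T}\Big\}.
\]

\emph{The mixing term.}
Take $h=k+1$, and add to the state a sign $\zeta_t$ with $\zeta_0=1$. At each step, independently of the ladder, the sign is redrawn with probability $q$ from the law with mean $\pm\eta$, where $\eta\le1/2$. Policies and features ignore the sign, so $A=\sigma$ still holds. The reward is $\zeta_t$ at $x_0$ and zero elsewhere. The target policy never leads from $x_0$ or $x_k$ back to $x_0$, so $b=\pm\xi_0a\eta$.

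Two copies with common actions and common redraws coalesce in expected time $O(1/q)$. From any start, the chain is at any given pair after $\lceil1/q\rceil+h+2$ steps with probability at least $c$. Hence both quantities in \eqref{eq:Htau} are at most $C_2/q$, for a constant $C_2$. Set $q=C_2/\tau$, which is at most $1$ when $\tau\ge C$.

Choose the largest $\eta\le\min\{\frac12,\frac1{4\sqrt{qT}}\}$ for which $|\ts|\le1$. Since $\tau\le H$, both problems are in the class. Even if all redraws are revealed, the divergence is at most $4qT\eta^2\le1/4$. Since $\sigma\le1$, the two-point bound gives a risk of at least $c\min\{1,\tau/(\sigma^2T)\}$. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\subsection*{C.4: Proof of Proposition \ref{prop:blind}}

\begin{proof}
Let $h=\lceil\log_{\rb}(2T)\rceil$. The states are $(s,\zeta)$, with depth $s\in\{0,\dots,h\}$ and sign $\zeta\in\{\pm1\}$. The policies are those of the ladder. The action $\go$ advances the depth, up to $h$, and keeps the sign. With probability $1/2$, $\reset$ moves to depth $0$ and draws a sign with mean $\pm1/(2\ell)$. Otherwise it draws a uniform depth in $\{1,\dots,h\}$ and a fair sign. The initial action is $\reset$.

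The reward is $\zeta$ for $\go$ at depth $h$, and zero elsewhere. The feature is the indicator of $\go$ at depth $0$. Then
\[
A=-\xi_0/2,\qquad b=\pm\xi_0\chi^h/4,\qquad \ts=\pm\chi^h/2 .
\]
A common $\reset$ couples two copies, so we may take $\tau=C$. Every pair is reached in two steps with probability at least $c/h$, so the hitting times are $O(h)=O(\log T)$. Both problems are therefore in the stated class.

Couple the two problems so that they share all depths, all actions and all fair signs. A sign drawn at depth $0$ affects a reward only after $h+1$ consecutive $\go$ actions. The observations of a state-blind estimator thus differ with probability at most $T\rb^{-h}\le1/2$. The two-point bound gives a risk of at least
\[
\chi^{2h}/16\ge(2\rb T)^{-2/r}/16 .
\]
The bound for $\BGES$ follows from \eqref{eq:Vorder} and \eqref{eq:main}, because \eqref{eq:Norder} gives $N=O(1)$ on this class.
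\end{proof}

\end{document}
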